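# Oscillations in mean-field networks of networks depend on the shape of the nodal memory

Claude

*Autonomous unpublished manuscript*

**We study excitatory nodes that respond to a stimulation with a probability that is a concave function of a weighted average of their past inter-stimulation intervals. The setting is the continuous-time mean-field limit, with supra-threshold links, positive external drive, and finite mean delays and memory length. Suppose that the weights are log-convex, as for exponential or power-law forgetting, and that either the response function has a completely monotone slope or the memory is long enough. We prove that every network of networks then converges to a unique steady state, whatever its topology, delays and initial state. For $N$ neurons per sub-network, with targets redrawn at each spike and bounded delay densities, the long-run fluctuations are at most of order $N^{-1/2}$. In contrast, if the two latest intervals have nearly equal positive weights, there are single networks with periodic solutions, and single networks that generically oscillate forever. The convergence proof rests on a total variation inequality along the depth of the memory.**

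A neuron that is stimulated too often starts to fail, with a probability that depends on its recent stimulations [1]. Goldental, Uzan, Sardi and Kanter [2], following [3], found oscillations in purely excitatory networks of such nodes, and cluster modes in networks of networks. Their equations contain a noise term of order $N^{-1/2}$. The rhythm could therefore be self-sustained, or it could be a damped mode excited by the noise, as in [4,5]. We ask when nodal memory can sustain an oscillation in an infinite network. We work in continuous time with distributed delays, a version that [2] left open.

Convergence theorems for neuronal populations with age or memory variables typically assume weak coupling, or a limit of very strong coupling [6–8]. Inhibitory networks without delay are treated in [9], and a local stability criterion for depressing synapses is given in [10]. The closest non-perturbative results come from epidemiology. For a node that remembers only its last stimulation and recovers exponentially, our equations have the form of a multi-group epidemic model. Its global stability is proved with the function $x-1-\ln x$ [11,12], and we borrow this function.

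The difficulty is that a node with memory carries an infinite random sequence of intervals, and forgets at a speed set by the fluctuating input itself. Our main step, Lemma 1, controls such a node for arbitrary inputs. For linear filters, inequalities of a similar kind are classical [13,14], and the bookkeeping of local extrema follows total variation diminishing schemes [15].

## Results

**The model.** At time $t$, let $\Delta_0$ be the time since the last stimulation of a neuron, and let $\Delta_1,\Delta_2,\dots$ be the preceding inter-stimulation intervals. If $n(s)$ counts the stimulations in $[t-s,t)$, the remembered interval is

$$Y(t)=\sum_{j\ge0}a_j\Delta_j=\int_0^\infty a_{n(s)}\,ds. \tag{1}$$

A stimulation at time $t$ evokes a spike with probability $F(Y(t))$. Throughout, we assume:

- The *memory* satisfies $a_j\ge0$, $\sum a_j=1$ and $\sum ja_j<\infty$. We write $A_j=\sum_{i\ge j}a_i$, so that $\sum A_j<\infty$.
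- The *response* $F:[0,\infty)\to[0,1]$ is concave and nondecreasing, with $F(0)=0$ and $0<f:=F'(0)<\infty$.

The node of [2] has the exponential memory $a_j=(1-\alpha)\alpha^j$ and the *clipped* response $F(y)=\min(f_cy,1)$.

A memory is *log-convex* if all $a_j>0$ and the ratios $\alpha_j=a_{j+1}/a_j$ are nondecreasing. Summability then forces $\alpha_j<1$. Examples are exponential memories with $0<\alpha<1$ and power laws $a_j\propto(j+1)^{-p}$ with $p>2$.

A response is *Bernstein* if $F'$ is completely monotone, that is,

$$F(y)=\int_{(0,\infty)}(1-e^{-\theta y})\,\mu(d\theta) \tag{2}$$

for a positive measure $\mu$. The function $1-e^{-\theta y}$ is one of the response curves proposed in [3]. It is also exactly the population average of the clipped response when $1/f_c$ has the density $\theta^2ue^{-\theta u}$. For $\theta=10$ Hz, 90% of these critical frequencies lie between about 2 and 28 Hz, close to the measured range [3].

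A network of networks consists of finitely many sub-networks $g$, each with its own memory, response and external stimulation rate $\nu_g>0$. Spikes of $h$ reach $g$ through a finite positive measure $\kappa_{gh}$ on the delays $(0,\infty)$. This measure has a finite first moment, and its mass $c_{gh}$ is the connectivity. The stimulation rates $\lambda_g$ and firing rates $r_g$ obey

$$\lambda_g(t)=\nu_g+b_g(t)+\sum_h\int_{(0,t]}r_h(t-s)\,\kappa_{gh}(ds),\qquad r_g=\lambda_g\chi_g . \tag{3}$$

The susceptibility $\chi_g(t)=\mathbb EF_g(Y(t))$ is that of a neuron driven by a Poisson process of rate $\lambda_g$. The initial data are the law of the initial intervals, with $\sup_j\mathbb E\Delta_j(0)<\infty$, and a bounded integrable $b_g\ge0$, which describes spikes in transit and transient stimuli. Since $0\le\chi\le1$, and $\chi$ is Lipschitz in the $L^1$ norm of the rate, contraction on short intervals gives a unique locally bounded solution.

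At the constant rate $1/\tau$ the susceptibility is

$$\Phi(\tau)=\mathbb EF(\tau Y_*),\qquad Y_*=\sum_j a_jE_j,$$

where the $E_j$ are independent unit exponentials. The function $\Phi$ is concave and strictly increasing, with $\Phi(0)=0$. Hence $R(\lambda)=\lambda\Phi(1/\lambda)$ is nondecreasing and at most $f$, while $R(\lambda)/\lambda$ decreases. Monotone iteration gives a steady state

$$\lambda_g^*=\nu_g+\sum_hc_{gh}r_h^*,\qquad r_h^*=R_h(\lambda_h^*)=\lambda_h^*\chi_h^* .$$

It is unique. Indeed, if a second steady state had $k=\max_g\lambda_g/\lambda_g^*>1$, then $\lambda_g\le\nu_g+k(\lambda_g^*-\nu_g)<k\lambda_g^*$ for every $g$. The same holds with the two states exchanged.

The corresponding *finite network* has $N$ neurons per sub-network, and each $\kappa_{gh}$ has a bounded density. Every neuron of $g$ has the response $F_g$ and receives its own stimulations, with the conditional intensity

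$$\lambda_g^N(t)=\nu_g+b_g(t)+\frac1N\sum_h\ \sum_{\text{spikes }u<t\text{ in }h}\kappa_{gh}(t-u). \tag{4}$$

Thus a spike in $h$ is delivered to a Poisson number of freshly chosen targets in $g$, with mean $c_{gh}$.

**Main statements.** Put $\varphi(x)=x-1-\ln x$ and $Q(x)=\sqrt{1+x^2}-1$. Both are convex, and $Q(x)$ is comparable to $\min(|x|,x^2)$.

**Theorem 1 (no oscillations).** *Suppose that every sub-network has a log-convex memory and satisfies at least one of the following:*

*(i) its response is Bernstein;*

*(ii) its memory is long, meaning $a_0\le\varepsilon_0$.*

*Here $\varepsilon_0>0$ depends only on $\min\nu_g$, $\max\nu_g$, $\max f_g$ and $\max_g\sum_hc_{gh}$. Then every solution of Eq. (3) satisfies*

$$\int_0^\infty\big[Q(\lambda_g-\lambda_g^*)+Q(r_g-r_g^*)\big]\,dt<\infty\quad\text{for all }g. \tag{5}$$

*In particular, $\int_t^{t+1}|r_g-r_g^*|\to0$.*

In case (i) no parameter has to be small. Case (ii) contains the clipped rule of [2] for $\alpha\ge1-\varepsilon_0$.

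**Theorem 2 (finite networks).** *Under the hypotheses of Theorem 1, the finite network (4) satisfies*

$$\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\Big(\sqrt{\lambda_g^N}-\sqrt{\lambda_g^*}\Big)^2ds\le\frac CN,$$

*with $C$ independent of $N$.*

For the clipped response with a short memory we obtain a local result.

**Theorem 3 (no onset of oscillations).** *Allow any responses, and suppose that each memory is a mixture $a_j=\int(1-\alpha)\alpha^j\,\pi(d\alpha)$, where $\pi$ is a probability measure on $[0,1)$. Then the linearization of Eq. (3) at the steady state has no characteristic root with nonnegative real part. Moreover, there is $\varepsilon>0$ such that every solution with $\limsup_t\max_g|\lambda_g-\lambda_g^*|<\varepsilon$ satisfies (5).*

**Theorem 4 (oscillations).** *Allow any response, and suppose that*

$$a_0^2>2(a_0-a_1). \tag{6}$$

*Each of the following occurs in some single network with a bounded, compactly supported delay density.*

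*(a) Equation (3) has a nonconstant periodic solution.*

*(b) The steady state is linearly unstable. If the network starts in this state and receives a generic transient input, then $\lambda(t)$ is bounded and has no limit.*

*Here "generic" means outside a meagre subset of the continuous functions $p\ge0$ on $[0,\infty)$ with finite norm $\sup_te^tp(t)$.*

Condition (6) holds for the plain average of the last $L\ge2$ intervals. It also makes exponential forgetting the exact boundary in the family $a_j\propto\exp[-(j/L)^p]$, for Bernstein responses. If $0<p\le1$, the memory is log-convex, so no network oscillates for any $L$. If $p>1$, then $a_0\asymp L^{-1}$ and $1-a_1/a_0\sim L^{-p}$, so (6) holds for all large $L$.

**Analytical approach.** We first consider one node with a log-convex memory. For a locally bounded rate $\lambda$ on the whole time axis, bounded below by a positive constant, let $\chi[\lambda](t)=\mathbb EF(Y(t))$. A rate given only for $t\ge0$ is always extended to $t<0$ by the constant $\lambda^*=1/\tau^*$.

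The first lemma says that, over the times when a node is more tired than it would be at a given constant rate, its mean input is at least that rate.

**Lemma 1.** *Let $F(y)=1-e^{-\theta y}$ and $\chi=\chi[\lambda]$. For every $t\ge0$,*

$$\int_0^t(\lambda\tau-1)\,\mathbf 1\{\chi<\Phi(\tau)\}\,ds\ge0\quad\text{if }0<\tau\le\tau^*, \tag{7}$$

$$\int_0^t(1-\lambda\tau)\,\mathbf 1\{\chi>\Phi(\tau)\}\,ds\ge0\quad\text{if }\tau\ge\tau^*. \tag{8}$$

*Proof. Step 1: a hierarchy indexed by memory depth.* Put $\theta_j=\theta a_j$ and

$$L_j(t)=\mathbb E\exp\Big(-\sum_{i\ge0}\theta_{j+i}\Delta_i\Big).$$

Then $\chi=1-L_0$ and $L_0\le L_1\le\dots\le1$. Between stimulations only $\Delta_0$ grows, and a stimulation shifts all intervals by one place. Therefore

$$L_j'=-\theta_jL_j+\lambda(L_{j+1}-L_j).$$

At the constant rate $1/\tau$ these quantities equal $L_j^\tau=\prod_{i\ge j}(1+\theta_i\tau)^{-1}$. Define

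$$z_j=-\frac1{\theta_j}\ln\frac{L_j}{L_j^\tau},\qquad w_j=\frac1{\theta_j}\Big(\frac{L_{j+1}}{L_j}-1\Big)\ge0,\qquad \psi_j(w)=\frac1{1-\alpha_j}\int_\tau^w\frac{du}{1+\theta_ju}.$$

Substitution gives

$$z_j'=1-\lambda w_j,\qquad \psi_j(w_j)=z_j+\frac{\alpha_j}{1-\alpha_j}(z_j-z_{j+1}). \tag{9}$$

Each $\psi_j$ is increasing and vanishes at $\tau$. Since $\theta_j$ decreases and $\alpha_j$ does not decrease,

$$|\psi_j(w)|\ \text{is nondecreasing in } j\text{, for every }w\ge0. \tag{10}$$

For the same reason, the initial values

$$z_j(0)=\sum_{i\ge0}\frac{\theta_{j+i}}{\theta_j}\int_\tau^{\tau^*}\frac{du}{1+\theta_{j+i}u}$$

have the sign of $\tau^*-\tau$, and $|z_j(0)|$ is nondecreasing in $j$.

The increments $\hat z_j(t)=z_j(t)-z_j(0)$ converge as $j\to\infty$, and are uniformly bounded on bounded time intervals (Supplementary, Eq. (S1)). Thus $\epsilon_J:=|\hat z_{J+1}-\hat z_J|\to0$ boundedly.

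*Step 2: the downward variation.* Let $\tau\le\tau^*$. Set $z_{-1}=0$ and $w_{-1}=\tau$, and consider

$$V_J=\sum_{j=-1}^{J-1}(z_j-z_{j+1})_+ .$$

By Step 1, $V_J(0)=0$, and $z_J-z_{J+1}\le\epsilon_J$ at all times.

A *run* is a maximal interval of indices $[p,q]\subset[-1,J]$, with $p<q$, on which $z_j$ strictly decreases. A run starts at $-1$ exactly when $z_0<0$, that is, when $\chi<\Phi(\tau)$. Telescoping and Eq. (9) give, for almost every time,

$$V_J'=(\lambda\tau-1)\mathbf 1\{z_0<0\}+\lambda\sum_{\text{runs}}(w_q-w_p). \tag{11}$$

Equation (9) also gives $\psi_p(w_p)\ge z_p$ at a start $p\ge0$, and $\psi_q(w_q)\le z_q$ at an end $q<J$. We make two comparisons.

(A) Suppose that a run ends at $q<J$ with $w_q>\tau$. Then $z_p>z_q\ge\psi_q(w_q)>0$, so $p\ge0$. By (10),

$$\psi_p(w_p)\ge z_p>\psi_q(w_q)\ge\psi_p(w_q),$$

so $w_p>w_q$. Hence every run with $q<J$ satisfies $(w_q-\tau)_+\le(w_p-\tau)_+$.

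For $q=J$ the same inequality holds with an error $B\epsilon_J$, where $B=1/L_0+\theta\tau$. Indeed, $1+\theta_Ju\le B$ for $u$ between $\tau$ and $w_J$. So if $w=w_J-B\epsilon_J$ exceeds $\tau$, Eq. (9) gives $\psi_J(w)\le z_J$, and the preceding argument gives $w_p>w$.

(B) Suppose that a run starts at $p\ge0$ with $w_p<\tau$. Then $z_p\le\psi_p(w_p)<0=z_{-1}$, so there is an earlier run. Let $q'$ be the end of the run immediately before. Then $0\le q'<p$ and $z_{q'}\le z_p$. By (10),

$$\psi_{q'}(w_{q'})\le z_{q'}\le z_p\le\psi_p(w_p)\le\psi_{q'}(w_p).$$

Hence $(\tau-w_p)_+\le(\tau-w_{q'})_+$. Different starts $p$ use different ends $q'$.

Now write

$$w_q-w_p=\big[(w_q-\tau)_+-(w_p-\tau)_+\big]+\big[(\tau-w_p)_+-(\tau-w_q)_+\big].$$

Summed over the runs, the first bracket is at most $B\epsilon_J$ by (A), and the second is nonpositive by (B). We integrate Eq. (11), use $V_J(t)\ge0=V_J(0)$, and let $J\to\infty$. This proves (7).

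For $\tau\ge\tau^*$ we use the upward variation $\sum_{j=-1}^{J-1}(z_{j+1}-z_j)_+$. It vanishes initially, and now $z_{J+1}-z_J\le\epsilon_J$. Since (10) holds on both sides of $\tau$, the same argument applies with the signs of $z_j$, $w_j-\tau$ and $\psi_j$ reversed. It gives (8). ∎

Integrating over the levels turns Lemma 1 into an entropy inequality. In case (i) of Theorem 1 put $\chi^\circ=\chi[\lambda]$. Otherwise put $\chi^\circ=\Phi(m)$, where $m(t)=\mathbb EY(t)$.

**Lemma 2.** *For a log-convex memory, the rate $r^\circ=\lambda\chi^\circ$ satisfies*

$$\int_0^t\varphi(r^\circ/r^*)\,ds\le\int_0^t\varphi(\lambda/\lambda^*)\,ds\qquad\text{for all }t\ge0. \tag{12}$$

*Proof.* With $\sigma=\chi^\circ/\chi^*$, the right integrand minus the left integrand is

$$\ln\sigma-\lambda\tau^*(\sigma-1)=\int_1^\infty(1-\lambda c\tau^*)\mathbf 1\{\sigma>c\}\frac{dc}c+\int_0^1(\lambda c\tau^*-1)\mathbf 1\{\sigma<c\}\frac{dc}c. \tag{13}$$

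For each level that contributes, define $\tau_c$ by $\Phi(\tau_c)=c\chi^*$. Concavity and $\Phi(0)=0$ give $\tau_c\ge c\tau^*$ for $c>1$, and $\tau_c\le c\tau^*$ for $c<1$. So replacing $c\tau^*$ by $\tau_c$ can only decrease the right side of (13). For $F=1-e^{-\theta y}$, Lemma 1 then shows that its time integral is nonnegative.

For the mixture (2), $\sigma$ is an average of the ratios $\sigma_\theta$ with weights that do not depend on time. The left side of (13) is concave in $\sigma$, so (12) follows.

For $\chi^\circ=\Phi(m)$, let $\theta\to0$ in Lemma 1. After division by $\theta$, the two quantities compared in the indicators tend to $m$ and $\tau$. This gives (7) and (8) for the events $\{m<\tau\}$ and $\{m>\tau\}$, for all but countably many $\tau$. These events equal $\{\chi^\circ<\Phi(\tau)\}$ and $\{\chi^\circ>\Phi(\tau)\}$, so Eq. (13) applies as before. ∎

For long memories $\Phi(m)$ is close to the true susceptibility. In the Supplementary we show that

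$$\int_0^t\lambda\big(\chi[\lambda]-\Phi(m)\big)^2ds\le4f^2a_0\int_0^t\lambda\big(1/\lambda-\tau^*\big)^2ds. \tag{14}$$

**Network of networks.** By Lemma 2 the nodes do not increase the entropy. Delays and summation only average it, and the external drive dilutes it. We allow error terms in this argument, so that it also covers finite networks.

**Lemma 3.** *Assume the hypotheses of Theorem 1. Let $\lambda_g\ge\nu_g$ be locally bounded and satisfy*

$$\lambda_g(t)=\nu_g+e_g(t)+\sum_h\int_{(0,t]}\big(\lambda_h(\chi[\lambda_h]+D_h)\big)(t-s)\,\kappa_{gh}(ds),$$

*where $0\le\chi[\lambda_h]+D_h\le1$. Then, with $C$ independent of $t$, $e$ and $D$,*

$$I(t):=\max_g\int_0^t\varphi(\lambda_g/\lambda_g^*)\,ds\le C+C\max_g\int_0^t\big[Q(e_g)+\lambda_gD_g^2\big]ds .$$

*Proof.* Let $\lambda_g^\circ=\nu_g+\sum_h\kappa_{gh}*r_h^\circ$, where $r_h^\circ=r_h^*$ at negative times. The ratio $\lambda_g^\circ/\lambda_g^*$ is an average of the number 1, with weight $\nu_g/\lambda_g^*$, and of delayed values of $r_h^\circ/r_h^*$. Jensen's inequality and Lemma 2 give

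$$\int_0^t\varphi(\lambda_g^\circ/\lambda_g^*)\,ds\le\gamma I(t),\qquad\gamma=\max_g(1-\nu_g/\lambda_g^*)<1 .$$

On $[x_0,\infty)$, with $x_0>0$, the derivatives $\varphi'$ and $\varphi''$ are bounded, and $\varphi'^2\le C\varphi$. Hence $\varphi(y)\le(1+\eta)\varphi(x)+C_\eta Q(y-x)$ there, for every $\eta>0$. Choosing $(1+\eta)\gamma<1$, we obtain

$$I(t)\le C\max_g\int_0^tQ(\lambda_g-\lambda_g^\circ)\,ds. \tag{15}$$

Put $D^\circ=\chi[\lambda]+D-\chi^\circ$, taken as zero at negative times. Then $|D^\circ|\le1$ and

$$\lambda_g-\lambda_g^\circ=e_g-\sum_hr_h^*\kappa_{gh}\big((t,\infty)\big)+\sum_h\kappa_{gh}*(\lambda_hD_h^\circ).$$

Since $Q(x+y)\le2Q(x)+2Q(y)$, the three terms can be treated separately. The middle term is integrable in time. By Jensen's inequality, the last contributes at most $C\max_h\int_0^tQ(\lambda_hD_h^\circ)$. For every $\eta>0$,

$$Q(\lambda D^\circ)\le\eta\,\varphi(\lambda/\lambda^*)+C_\eta\,\lambda(D^\circ)^2. \tag{16}$$

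For $\lambda\le8\lambda^*$ this follows from $Q(x)\le x^2$. For larger $\lambda$ it follows from $Q(x)\le|x|$ and $\varphi(\lambda/\lambda^*)\ge\lambda/(2\lambda^*)$. With $\eta$ small, the first term of (16) is absorbed in the left side of (15).

In case (i) we have $D^\circ=D$. In case (ii), Eq. (14) and the bound $\lambda(1/\lambda-\tau^*)^2\le C\varphi(\lambda/\lambda^*)$ give

$$\int_0^t\lambda(D^\circ)^2\,ds\le2\int_0^t\lambda D^2\,ds+Ca_0I(t).$$

The last term is absorbed when $a_0\le\varepsilon_0$. Because $\nu_g\le\lambda_g^*\le\nu_g+\sum_hc_{gh}f_h$, all constants that multiply $I(t)$ depend only on the quantities listed in Theorem 1. ∎

*Proof of Theorem 1.* Apply Lemma 3 with $e=b$ and $D=\chi-\chi[\lambda]$. The difference $D$ comes only from the initial intervals. If $n$ stimulations occur in $[0,t)$, these intervals contribute $\sum_ja_{n+j}\Delta_j(0)$ to $Y(t)$. Hence $|D(t)|\le C\,\mathbb EA_n$, and

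$$\int_0^\infty\lambda|D|\,dt\le C\sum_jA_j<\infty. \tag{17}$$

Thus $I(\infty)<\infty$. Lemma 2 gives $\int_0^\infty\varphi(r^\circ/r^*)<\infty$, and Eq. (16) gives $\int_0^\infty Q(r-r^\circ)<\infty$. Since $Q(x-1)\le C\varphi(x)$, Eq. (5) follows. ∎

The Supplementary extends case (i) to a single network with infinitely many degree classes of finite mean degree, which includes scale-free distributions.

**Finite networks.** We need a bound on the number of spikes. The quantity $U=\sum_jA_j\Delta_j$ grows at unit speed and drops by $Y$ at each stimulation. So the response probabilities of any neuron satisfy

$$\sum_{\text{stimulations in }[s,t)}F(Y)\le f\,\big(t-s+U(s)\big). \tag{18}$$

*Proof of Theorem 2.* Let $\chi_g^N$ be the average of $F_g(Y_i)$ over the neurons $i$ of $g$. Lemma 3 applies to each realization, with

$$D_g=\chi_g^N-\chi[\lambda_g^N],\qquad e_g=b_g+\sum_h\kappa_{gh}*d\mathcal M_h .$$

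Here $\mathcal M_h$ is the compensated spike count of $h$, divided by $N$. By (18), the expected number of spikes per neuron is at most $ft+O(1)$. The martingale isometry and $\kappa_{gh}\in L^2$ therefore give

$$\mathbb E\int_0^tQ(e_g)\,ds\le Ct/N+O(1).$$

To bound $D_g$ we use the clock $x=\Lambda(t)=\int_0^t\lambda_g^N$. The spike count of a neuron, minus the sum of its response probabilities, is a martingale with variance $O(t)$. By (4) and (18), $\mathbb E(\Lambda(t)-c_1t)_+=O(\sqrt t)$, where $c_1=\nu_g+\sum_hc_{gh}f_h$.

The time-change theorem [16] states that counting processes with no common jumps and with continuous unbounded compensators become independent unit Poisson processes on the clocks of these compensators. It applies to the stimulations of the $N$ neurons of $g$. The resulting processes are independent of the initial data, and we extend them independently to $x<0$.

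Let $M_i(u)$ count the points of process $i$ in $[x-u,x)$. Apart from the effect of the initial intervals, $Y_i$ equals

$$Y_i[T]=\int_0^\infty a_{M_i(u)}\,T(x-u)\,du, \tag{19}$$

where $T$ is $1/\lambda_g^N$ read on the new clock. As in (17), the initial intervals contribute $O(1)$ to $\mathbb E\int\lambda D^2$.

The function $T$ is random, but $0\le T\le1/\nu_g$. We therefore take the supremum over all deterministic functions with these bounds:

$$G(x)=\sup_T\Big|\frac1N\sum_iF(Y_i[T])-\mathbb EF(Y_1[T])\Big|\le1 .$$

Let $\xi_i$ be independent random signs. In second moments, symmetrization costs a factor 4, and removing an $f$-Lipschitz function that vanishes at zero costs a factor $4f^2$ [17, Lemma 6.3 and Theorem 4.12]. With Minkowski's inequality this gives

$$\mathbb EG(x)^2\le\frac{16f^2}{\nu_g^2}\,\mathbb E\Big(\int_0^\infty\Big|\frac1N\sum_i\xi_ia_{M_i(u)}\Big|\,du\Big)^2\le\frac{16f^2}{\nu_g^2N}\Big(\int_0^\infty\sqrt{\mathbb Ea_{M_1(u)}^2}\,du\Big)^2 .$$

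The last integral is finite, because $\mathbb Ea_{M_1(u)}^2\le a_{\lfloor u/2\rfloor}^2+\mathbb P(M_1(u)<u/2)$. Consequently,

$$\mathbb E\int_0^t\lambda_g^ND_g^2\,ds\le2\,\mathbb E\int_0^{\Lambda(t)}G(x)^2\,dx+O(1)\le Ct/N+O(\sqrt t).$$

Lemma 3 and $\varphi(x)\ge(\sqrt x-1)^2$ complete the proof. ∎

**Linear response.** Now let the memory be arbitrary. Write $Y^{+s}$ for the value of (1) after a stimulation is added at age $s$. At the constant rate $\lambda^*$ define

$$K(s)=\mathbb E\big[F(Y)-F(Y^{+s})\big],\qquad H(\zeta)=1-\frac{\lambda^*}{\chi^*}\hat K(\zeta),$$

where a hat denotes the Laplace transform. Put $r[\lambda]=\lambda\chi[\lambda]$. The following lemma is proved in the Supplementary.

**Lemma 4.** *The kernel $K$ is integrable. Fix $\nu>0$, and let $\lambda^0,\lambda^1\ge\nu$ be bounded rates that lie within $\varepsilon$ of $\lambda^*$ on $[t-\varepsilon^{-1/2},t]$. With $\delta=\lambda^1-\lambda^0$,*

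$$\big|r[\lambda^1]-r[\lambda^0]-\chi^*\delta+\lambda^*K*\delta\big|(t)\le(\rho_\varepsilon*|\delta|)(t).$$

*The positive measures $\rho_\varepsilon$ on $[0,\infty)$ do not depend on $t$ or on the two rates, and their masses tend to zero with $\varepsilon$.*

The transfer function of a node is therefore $\chi^*H$. The characteristic equation of the network is $\det(\mathrm{Id}-W(\zeta))=0$, where $W_{gh}=\hat\kappa_{gh}\chi_h^*H_h$.

*Proof of Theorem 3.* We show that $|H|\le1$ for $\operatorname{Re}\zeta\ge0$. Since $\partial_sY^{+s}=a_{n(s)}-a_{n(s)+1}$, we have

$$-K'(s)=\int k_\alpha(s)\,\pi(d\alpha),\qquad k_\alpha(s)=(1-\alpha)^2\,\mathbb E\big[\alpha^{n(s)}F'(Y^{+s})\big].$$

Put $\beta=(1-\alpha)\lambda^*$. Weighting by $e^{\beta s}\alpha^{n(s)}$ thins the Poisson process to the rate $\alpha\lambda^*$ on the ages $[0,s]$. Increasing $s$ then deletes stimulations and makes the added one older. Both changes increase $Y^{+s}$, so $e^{\beta s}k_\alpha(s)$ is nonincreasing.

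The Mecke formula [18, Theorem 4.1] equates an integral over an added point with a sum over the existing points. It gives $\int k_\alpha=(1-\alpha)\mathbb EF'(Y)/\lambda^*$. With $\Gamma_\alpha=k_\alpha/\int k_\alpha$, it follows that

$$1-H=q\int X_\alpha\,\pi(d\alpha),\qquad X_\alpha(\zeta)=\beta\,\frac{1-\hat\Gamma_\alpha(\zeta)}\zeta,\qquad q=\frac{\mathbb EF'(Y)}{\lambda^*\,\mathbb EF(Y)} .$$

Here $q\le1$. Indeed, $Y$ is a sum of independent exponentials with total mean $1/\lambda^*$. Its density is log-concave, so its hazard rate is nondecreasing and $\mathbb E(Y-y)_+\le\mathbb P(Y>y)/\lambda^*$. This is the inequality $q\le1$ for $F=\min(\cdot,y)$, and every response is a positive mixture of these functions.

Next, $-d\Gamma_\alpha\ge\beta\Gamma_\alpha\,ds$. For real $\omega\ne0$, integration by parts and $|\hat\Gamma_\alpha|\le1$ give

$$\operatorname{Re}X_\alpha(i\omega)=\frac\beta{\omega^2}\int(1-\cos\omega s)(-d\Gamma_\alpha)\ge\frac{\beta^2}{\omega^2}\operatorname{Re}\big(1-\hat\Gamma_\alpha(i\omega)\big)\ge\tfrac12|X_\alpha(i\omega)|^2 .$$

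So $X_\alpha(i\omega)$ lies in the disc $|1-X|\le1$, which is convex and contains 0. Hence $|H|\le1$ on the imaginary axis, and on the half-plane by the maximum principle.

It follows that $\sum_h|W_{gh}|\lambda_h^*\le\lambda_g^*-\nu_g\le\gamma\lambda_g^*$, which excludes characteristic roots.

For the last claim, let $\|\cdot\|$ be the norm of $L^2(0,t)$. Lemma 4, Eq. (17), causality and Plancherel's theorem give

$$\|r_h-r_h^*\|\le(\chi_h^*+o(1))\,\|\lambda_h-\lambda_h^*\|+C,$$

where $o(1)\to0$ with $\varepsilon$ and $C$ is independent of $t$. By Eq. (3), the quantity $Z=\max_g\|\lambda_g-\lambda_g^*\|/\lambda_g^*$ then satisfies $Z\le(\gamma+o(1))Z+C$. For small $\varepsilon$ it is bounded in $t$, which implies (5). ∎

**Memories that generate oscillations.** Under condition (6) a node amplifies some frequency, and a suitable delay feeds this frequency back in phase.

*Proof of Theorem 4.* Let $\lambda^*\to\infty$. Then $\lambda^*F(y/\lambda^*)\to fy$, and all these functions are $f$-Lipschitz. Also $\mathbb E[Y-Y^{+s}]=\mathbb Ea_{n(s)}/\lambda^*$. Dominated convergence, with the bound (S2) of the Supplementary taken at $\nu=\lambda^*$, gives

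$$H(i\lambda^*u)\to H_\infty(iu)=1-\sum_{j\ge0}\frac{a_j}{(1+iu)^{j+1}} .$$

For large $u$,

$$|H_\infty(iu)|^2=1+\frac{a_0^2-2(a_0-a_1)}{u^2}+O(u^{-3}).$$

By (6) we can therefore fix $\lambda^*$ such that $\sup_\omega|H(i\omega)|>1$. We have $H(0)=R'(\lambda^*)/\chi^*\in[0,1]$, and $H(i\omega)\to1$ at infinity. So the supremum is attained at some $\omega>0$, which we fix.

*(a)* Choose $\gamma\in(0,1)$ and an integer $J\ge3$ with $\gamma(1-1/J)|H(i\omega)|>1$. For complex $|\xi|\le1$, set

$$k_\xi(s)=\frac\omega{2\pi}\Big[1+2\operatorname{Re}\sum_{j=1}^{J-1}\Big(1-\frac jJ\Big)\xi^je^{ij\omega s}\Big],\qquad0<s<2\pi/\omega .$$

This is a probability density, because it is harmonic in $\xi$ and is a shifted Fejér kernel when $|\xi|=1$. We look for a solution

$$\lambda(t)=\lambda^*\Big[1+\varepsilon\operatorname{Re}\sum_{j=1}^{J-1}v_je^{ij\omega t}\Big],\qquad v_1=1,\quad|v_j|\le1 .$$

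Write the Fourier series of $r[\lambda]$ as $\bar r\,[1+\varepsilon\operatorname{Re}\sum_{j\ge1}u_je^{ij\omega t}]$. By Lemma 4, each $u_j$ is continuous in $v$, and $u_j=H(ij\omega)v_j+o(1)$ uniformly in $v$ as $\varepsilon\to0$.

Take $\nu=(1-\gamma)\lambda^*$ and $\kappa=\gamma\lambda^*k_\xi/\bar r$. The equation $\lambda=\nu+\kappa*r[\lambda]$ is then equivalent to

$$v_j=\gamma(1-j/J)\,\xi^ju_j,\qquad1\le j<J. \tag{20}$$

We solve the equation with $j=1$ for $\xi$. For small $\varepsilon$ this gives a continuous function of $v$ with $|\xi|\le\xi_0<1$. For $j\ge2$, the right side of (20) has modulus at most $\xi_0|u_j|/|u_1|$. This is at most 1 for small $\varepsilon$, because $|H(ij\omega)|\le|H(i\omega)|$. Brouwer's theorem now gives a solution $(v_2,\dots,v_{J-1})$. The resulting periodic rate is nonconstant, and its past supplies initial data for Eq. (3).

*(b)* Let $\zeta_0=\varrho+i\omega$, and let $k$ be the uniform density on $[d,d+\ell]$. If $\varrho,\ell>0$ are small, then $|\hat k(\zeta_0)H(\zeta_0)|>1$ for every $d\in(0,2\pi/\omega]$. Choose $d$ to make this product positive, and call the product $1/\gamma$. The network with $\nu=(1-\gamma)\lambda^*$ and $\kappa=\gamma k/\chi^*$ has the steady state $\lambda^*$, and $W(\zeta_0)=1$. This is the linear instability.

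The function $W$ is analytic in the right half-plane and tends to zero at infinity there. So there are $\varsigma\in(0,\varrho)$ and $c>0$ with $|1-W|\ge c$ on the line $\operatorname{Re}\zeta=\varsigma$.

Consider $\lambda=\nu+p+\kappa*r[\lambda]$ for $t\ge0$, with $\lambda=\lambda^*$ for $t<0$. Let $\mathcal P_n$ be the set of inputs $p$ for which $|\lambda(t)-\lambda^*|\le\varepsilon$ for all $t\ge n$. It is closed, by continuous dependence on bounded time intervals. We claim that it has empty interior, for a small $\varepsilon$ that does not depend on $n$.

Fix a continuous $q_0\ge0$ with compact support in $(0,\infty)$ and $\hat q_0(\zeta_0)\ne0$. Take $p\in\mathcal P_n$, and move the time origin to $n+\varepsilon^{-1/2}$. Suppose that $p+q\in\mathcal P_n$ for some positive multiple $q$ of $q_0$.

The difference $\delta$ of the two solutions is bounded and vanishes before the new origin. Use the norm $\|\delta\|^2=\int_0^\infty e^{-2\varsigma t}\delta^2dt$. By Lemma 4,

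$$(1-W)\hat\delta=\hat q+\hat e,\qquad\|e\|\le\eta\|\delta\|,$$

where $\eta\to0$ with $\varepsilon$. Plancherel's theorem gives $c\|\delta\|\le\|q\|+\|e\|$, so $\|e\|\le2\eta\|q\|/c$ when $\eta\le c/2$. Evaluating at $\zeta_0$ and using the Cauchy–Schwarz inequality, we find

$$|\hat q(\zeta_0)|=|\hat e(\zeta_0)|\le\frac{2\eta\,\|q\|}{c\sqrt{2(\varrho-\varsigma)}} .$$

The ratio $|\hat q(\zeta_0)|/\|q\|$ is a fixed positive number, so this is impossible for small $\varepsilon$. Since $q$ can be arbitrarily small, the claim follows.

Outside the meagre set $\bigcup_n\mathcal P_n$ we have $\limsup|\lambda-\lambda^*|\ge\varepsilon$. The rate is bounded, by (18) and $\mathbb EU\le\sum_jA_j/\nu$. If it had a limit, the limit would be a steady state and would therefore equal $\lambda^*$. Hence it has no limit. ∎

## Discussion

In the mean-field limit, nodal memory can generate oscillations without inhibition, but whether it does depends on how the node forgets. A plain average of two intervals is enough. For Bernstein responses, exponential and power-law memories are never enough, and no choice of topology, coupling or delays changes this. Theorem 1 also excludes bistability, which [2] raised as a possibility for strongly clustered networks. Under its hypotheses, any rhythm of the finite network (4) is a finite-size effect, by Theorem 2.

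This agrees with the following heuristic estimate. At high rates the exponential memory gives $H(\zeta)\approx\zeta/(\zeta+(1-\alpha)\lambda^*)$. A short delay $d$ then produces a damped resonance at $\omega^2\approx(1-\alpha)\lambda^*/d$. With $\lambda^*\approx\langle k\rangle f_c$, where $\langle k\rangle$ is the mean degree, this reproduces the four trends reported in [2]. For their default parameters it gives 8.7 Hz, against the reported 8.3 Hz.

Three limitations remain. First, for the clipped response with a common $f_c$ and a short memory, we prove only local stability. Second, we have not determined the stability of the periodic solutions in Theorem 4(a). Third, the theorems concern Poisson inputs in continuous time. They do not cover the discrete-time map or the fixed sparse graphs simulated in [2], where coincident or correlated stimulations may produce other behaviour.

# Supplementary

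**The deep end of the hierarchy**

In the setting of Lemma 1, condition on the $n(t)$ stimulations in $[0,t)$. Since

$$L_{j+n}(0)/L_j(0)=\prod_{i<n}(1+\theta_{j+i}\tau^*),$$

we obtain

$$\hat z_j(t)=-\frac1{\theta_j}\ln\mathbb Ee^{-\theta_jX_j},\qquad X_j=\int_0^t\frac{\theta_{j+n(s)}}{\theta_j}\,ds-\sum_{i<n(t)}\frac{\ln(1+\theta_{j+i}\tau^*)}{\theta_j}. \tag{S1}$$

We have $|X_j|\le t+\tau^*n(t)$, and $n(t)$ is a Poisson variable with all exponential moments finite. This bounds $\hat z_j$ uniformly in $j$ on bounded time intervals.

As $j\to\infty$, we have $\theta_j\to0$ and $\theta_{j+i}/\theta_j\to\alpha_\infty^i$, where $\alpha_\infty=\lim\alpha_j$. So $X_j$ has an almost sure limit $X_\infty$. Dominated convergence gives $\hat z_j(t)\to\mathbb EX_\infty$.

**Long memories: proof of Eq. (14)**

Use the clock $x=\int_0^t\lambda$ and the representation (19), with a single unit Poisson process $M$. Put $\delta=T-\tau^*$, which vanishes for $x<0$. Then

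$$Y=\tau^*Y_*+Z,\qquad Y_*=\int_0^\infty a_{M(u)}\,du,\qquad Z=\int_0^\infty a_{M(u)}\,\delta(x-u)\,du .$$

We have $m=\tau^*+\mathbb EZ$ and $\Phi(m)=\mathbb EF(mY_*)$. Also $\mathbb EY_*=1$ and $\operatorname{Var}Y_*=\sum a_j^2\le a_0$. Therefore

$$|\chi[\lambda]-\Phi(m)|\le f\,\mathbb E|Z-Y_*\mathbb EZ|\le f\big(\sqrt{\operatorname{Var}Z}+\sqrt{a_0}\,|\mathbb EZ|\big).$$

Young's inequality gives $\int_0^X(\mathbb EZ)^2dx\le\int_0^X\delta^2dx$ for every $X>0$.

For $u<v$, both $a_{M(u)}$ and $\mathbb E[a_{M(v)}\mid M(u)]$ are nonincreasing functions of $M(u)$. Hence $\operatorname{Cov}(a_{M(u)},a_{M(v)})\ge0$. The double integral of this covariance is $\operatorname{Var}Y_*$, so the Cauchy–Schwarz inequality gives

$$\int_0^X\operatorname{Var}Z\,dx\le a_0\int_0^X\delta^2dx .$$

Combining the two bounds, and returning to real time through $dx=\lambda\,dt$, proves (14). ∎

**Proof of Lemma 4**

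We may assume $\nu\le\lambda^*$. For a rate $\lambda\ge\nu$, let $K_\lambda(t,s)=\mathbb E[F(Y(t))-F(Y^{+s}(t))]$. Beyond age $s$, the count $n(\cdot)$ spends a mean time of at most $1/\nu$ at each level. By Eq. (1),

$$|K_\lambda(t,s)|\le\bar K(s):=\frac{2f}\nu\,\mathbb EA_{P(\nu s)}, \tag{S2}$$

where $P(u)$ is a Poisson variable of mean $u$. The function $\bar K$ decreases to zero, and it is integrable because $\sum A_j<\infty$. The same estimate shows that changing the rate before time $t-L$ changes $\chi[\lambda](t)$ by at most $\bar K(L)$. It changes $K_\lambda(t,s)$ by at most $2\bar K(L)$, for $s<L$.

We use the Poisson perturbation formula [18, Theorem 19.1]. It states that, for a bounded functional $\Psi$ and intensities $\lambda^u=\lambda^0+u\delta$, with $\delta$ bounded and of bounded support,

$$\frac d{du}\mathbb E_{\lambda^u}\Psi=\int\mathbb E_{\lambda^u}\big[\Psi(\text{with a point added at }v)-\Psi\big]\,\delta(v)\,dv .$$

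By the preceding bounds, truncation extends it in our case to every bounded $\delta$. Hence

$$\chi[\lambda^1](t)-\chi[\lambda^0](t)=-\int_0^1\!\int_0^\infty K_{\lambda^u}(t,s)\,\delta(t-s)\,ds\,du .$$

Take $L=\varepsilon^{-1/2}$. Poisson processes of rates $\lambda^u$ and $\lambda^*$ can be coupled to agree on $[t-L,t]$, except with probability at most $\sqrt\varepsilon$. Thus $\chi[\lambda^u](t)\to\chi^*$, and $K_{\lambda^u}(t,s)\to K(s)$ for each $s$, uniformly over the admissible rates as $\varepsilon\to0$.

By (S2) and dominated convergence, $|K_{\lambda^u}(t,\cdot)-K|$ has a common majorant whose integral tends to zero. The lemma now follows from

$$r[\lambda^1]-r[\lambda^0]=\chi[\lambda^1]\,\delta+\lambda^0\big(\chi[\lambda^1]-\chi[\lambda^0]\big).\qquad∎$$

**Infinitely many degree classes**

Consider a single network with a log-convex memory and a Bernstein response. Let a fraction $C_k$ of its neurons have in-degree $k$, where $\sum kC_k<\infty$. The mean-field equations are

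$$\lambda_k=\nu+k\,(b+\kappa*\bar r),\qquad\bar r=\sum_kC_kr_k .$$

Assume that the initial intervals have means bounded uniformly in $k$. A steady state exists by monotone iteration. We show that $\int_0^\infty Q(\bar r-\bar r^*)\,dt<\infty$ for every solution with $\bar r$ locally bounded.

Put $\bar r^\circ=\sum_kC_k\,r[\lambda_k]$, and let $\lambda_k^\circ=\nu+k\,\kappa*\bar r^\circ$, with the steady past included. Equation (17) gives $\int_0^\infty|\bar r-\bar r^\circ|\le C$, and hence $\int_0^\infty|\lambda_k-\lambda_k^\circ|\le Ck$.

The map $\lambda\mapsto\varphi(\lambda/\lambda_k^*)$ is $1/\nu$-Lipschitz on $[\nu,\infty)$. The weights $p_k=C_kr_k^*/\bar r^*$ sum to one and satisfy $p_k\le fC_k/\bar r^*$. Let $\Psi(t)=\int_0^t\varphi(\bar r^\circ/\bar r^*)$, which is finite for each $t$. Jensen's inequality and Lemma 2 give

$$\Psi(t)\le\sum_kp_k\int_0^t\varphi(\lambda_k/\lambda_k^*)\,ds\le\Psi(t)\sum_kp_k\Big(1-\frac\nu{\lambda_k^*}\Big)+C\sum_kkp_k .$$

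The coefficient of $\Psi(t)$ on the right is less than one, and the last sum is finite. So $\Psi$ is bounded. Together with $\int_0^\infty|\bar r-\bar r^\circ|<\infty$, this proves the claim. ∎
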